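# Near-Linear Output-Sensitive Algorithms for the Knapsack Problem with Real Coefficients in the Blum-Shub-Smale Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $a\in\mathbf R_+^n$, we consider the task of listing all distinct values $a^Tx\le 1$ with $x\in\{0,1\}^n$. If there are $s$ such values, dynamic programming takes time $O(ns)$, and the best known bound in terms of $s$ is $\tilde O(n+s^{4/3})$. We give a Monte Carlo algorithm with expected time $\tilde O(n+s)$ in the Blum-Shub-Smale model. This is optimal up to logarithmic factors, and it does not depend on the sizes of the coefficients or on the gaps between the sums. The main step is a near-linear algorithm for the truncated sumset $(A+B)\cap(-\infty,t]$ of two real sets. The algorithms use exact unit-cost multiplication and no floor function. They do not give the same bounds on a word RAM.

We also prove that covering a truncated sumset of size $s$ by ordinary sumsets, which is the method behind the earlier bounds, can require total size $\Omega\big(s\,2^{\sqrt{\log s}/2}/\log s\big)$. This holds for coverings of arbitrary shape.

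## 1 Introduction

In the model of Blum, Shub and Smale [1] a real number has no length. The classical notion of a pseudopolynomial algorithm therefore needs a replacement. Brimkov and Dantchev [2] looked for one in the case of the Boolean Knapsack problem.

($\mathrm{KP}_{\mathbf R}$) For $a\in\mathbf R_+^n$, determine whether $a^Tx=1$ has a solution $x\in\{0,1\}^n$.

They solve it in time $O(n/\delta(a))$, where $\delta(a)$ is the least distance between two distinct subset sums. Like the classical dynamic program, their algorithm solves the following stronger problem, which settles all right-hand sides up to 1 at once.

($\mathrm{All\text{-}KP}_{\mathbf R}$) For $a\in\mathbf R_+^n$, list the set $S(a)=\{a^Tx \mid x\in\{0,1\}^n\}\cap[0,1]$.

The role of $\delta(a)$ is to bound the number $s=|S(a)|$ of states, since $s\le 1+1/\delta(a)$. This bound can be arbitrarily far off: a small perturbation of $a$ can make $\delta(a)$ as small as we please, while $s\le 2^n$. The best one can ask of such an algorithm is a running time close to $n+s$.

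For integer data, Bringmann and Nakos [5, Question 1.1] asked whether this is attainable, and obtained $\tilde O(n+s^{4/3})$. Bringmann, Fischer and Nakos [4] obtained $\tilde O(n+s\sqrt n)$. These algorithms were recently derandomized by Chan [7] and simplified by Vaughn [14]. For real data, Fischer [10] computes a full sumset $A+B$ in near-linear time, and deduces the bound $\tilde O(n+s^{4/3})$ for $\mathrm{All\text{-}KP}_{\mathbf R}$ with unit-cost arithmetic. In all these works the bottleneck is the truncated, or prefix-restricted, sumset problem.

($\mathrm{TS}_{\mathbf R}$) For finite $A,B\subset\mathbf R$ and $t\in\mathbf R$, list $C=(A+B)\cap(-\infty,t]$.

We give Monte Carlo algorithms for $\mathrm{TS}_{\mathbf R}$ and $\mathrm{All\text{-}KP}_{\mathbf R}$ with expected times $\tilde O(|A|+|B|+|C|)$ and $\tilde O(n+s)$ (Theorems 2 and 3). Thus Fischer's exponent $4/3$ drops to $1$ in the model he uses, and the question of Bringmann and Nakos has a positive answer in that model, for arbitrary real inputs. On the word RAM their question remains open. Near-linear unit-cost bounds also follow for nonnegative integer variables and for the top-$k$ convolution problem of [5].

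The earlier algorithms for truncated sumsets cover the relevant pairs by products $A'\times B'$ and compute each $A'+B'$ in full. When $A'$ and $B'$ must consist of consecutive elements, [5] shows that this can cost $\Omega(|C|^{1.047})$. Whether general coverings can have near-linear cost was left open there. Theorem 1 shows that they can be forced to lose a factor larger than every power of $\log|C|$.

Our algorithm has two parts. First, we give the unwanted pairs tiny weights, so that they can take part in a convolution without being seen. The use of exponential weights goes back to Yuval [15]. This step needs integer labels that reflect the coincidences among the real sums. Second, we learn such labels while the sumset is being computed. As in the work of Fischer and Schmidt [12], the labels come from a random solution, modulo a prime, of a system of true additive relations. Their construction inspects all pairs and takes quadratic time. We avoid this by a potential argument, which bounds both the number of unknowns in the system and the number of pairs that the current labels fail to account for. Related uses of small generating sets and of sampled relations appear in [11] and [17], respectively.

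## 2 Model of Computation

We use the Blum-Shub-Smale model with arrays and random bits, that is, the real RAM of [10]. Each of the operations $+,-,*,/$ and each comparison has unit cost. There is no floor function and there are no irrational constants. Sets of reals are kept in balanced search trees. Logarithms are to base 2.

The algorithms have an integer parameter $N\ge2$, and $\tilde O$ hides powers of $\log N$. On integers of $O(\log N)$ bits, division with remainder, primality testing and uniform sampling take expected time $\tilde O(1)$. A power with such an exponent is computed in time $\tilde O(1)$ by repeated squaring. A probability is *negligible* if it can be made at most $N^{-c}$, for any prescribed constant $c$, by adjusting the constants of the algorithm. An event holds *with high probability* if its complement has negligible probability.

By a *program* for a linear map we mean a straight-line sequence of additions and subtractions that evaluates it. Reversing a program of length $l$ with $f$ inputs and $k$ outputs gives a program of length $O(l+f+k)$ for the transposed map. We use three further known facts.

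**(F1)** Two real polynomials of degree less than $q$ can be multiplied with $O(q\log q\log\log q)$ operations [6].

**(F2)** Let $T$ be an $f\times f$ matrix over $\mathbf F_p$ and let $v\in\mathbf F_p^f$. The monic polynomial $g$ of least degree with $g(T)v=0$ can be found, with error probability $O(f/p)$, using $O(f)$ multiplications of a vector by $T$ and $O(f^2)$ other field operations [16].

**(F3)** The element of any given rank in the multiset of sums $\alpha+\beta$, $(\alpha,\beta)\in A\times B$, can be found in time $\tilde O(|A|+|B|)$ [13].

In an instance of $\mathrm{TS}_{\mathbf R}$, a pair $(\alpha,\beta)\in A\times B$ is *admissible* if $\alpha+\beta\le t$. Until Section 4.3 we write $s=|C|$ and assume $N\ge|A|+|B|$.

## 3 Lower Bound

Following [5], a *covering* of an instance $(A,B,t)$ is a family of products $A'\times B'\subseteq A\times B$ whose union contains all admissible pairs. Its *cost* is the sum of the numbers $|A'+B'|$. Our hard instances come from lines in $\mathbf Z_Q^2$ whose sums detect the order of their indices.

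Let $\ell$ be a large integer and $m=2^\ell$. Choose distinct primes $q_0,\dots,q_{\ell-1}$ in $[m^2,2m^2]$, and let $Q$ be their product.

**Lemma 1** *There are sets $U_i,V_j\subset\mathbf Z_Q^2$, $0\le i,j<m$, each of size $Q$, such that $|U_i+V_j|=Q^2$ for $i\ge j$, and $|U_i+V_j|\le Q^2/m^2$ for $i<j$.*

**Proof.** By the Chinese remainder theorem, choose $\mu_i,\nu_j\in\mathbf Z_Q$ with
$$\mu_i\equiv\lfloor i/2^k\rfloor+1,\qquad \nu_j\equiv\lfloor j/2^k\rfloor\pmod{q_k}\qquad(0\le k<\ell).$$
Put $U_i=\{(x,\mu_ix)\mid x\in\mathbf Z_Q\}$ and $V_j=\{(y,\nu_jy)\mid y\in\mathbf Z_Q\}$. Then $U_i+V_j$ is the image of a linear map of $\mathbf Z_Q^2$ with determinant $\nu_j-\mu_i$.

If $i\ge j$, then $1\le\lfloor i/2^k\rfloor+1-\lfloor j/2^k\rfloor\le m<q_k$ for every $k$, so the map is bijective. If $i<j$, let $k$ be the highest binary position in which $i$ and $j$ differ. Then $\lfloor j/2^k\rfloor=\lfloor i/2^k\rfloor+1$. The map is singular modulo $q_k$, and its image has at most $Q^2/q_k$ elements. □

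**Theorem 1** *There are integer instances $A,B\subseteq\{0,\dots,t\}$, with $s$ arbitrarily large and $t\le s^2$, for which every covering has cost*
$$\Omega\left(s\,2^{\sqrt{\log s}/2}/\log s\right).$$

**Proof.** Represent $\mathbf Z_Q$ by $\{0,\dots,Q-1\}$. Put $\varphi(x,y)=x+2Qy$, $D=4Q^2$, and
$$A_i=iD+\varphi(U_i),\qquad B_j=(m-1-j)D+\varphi(V_j).$$
Let $A=\bigcup A_i$, $B=\bigcup B_j$ and $t=mD-1$.

The set $A_i+B_j$ lies in the window $[(m-1+i-j)D,\,(m+i-j)D)$. Hence the pairs of $A_i\times B_j$ are admissible exactly when $i\le j$. An integer sum determines the corresponding sum in $\mathbf Z_Q^2$. Conversely, an element of $\mathbf Z_Q^2$ corresponds to at most four integers in a window. All pairs with $i=j$ share one window, so Lemma 1 gives
$$Q^2\le s\le 4Q^2+\binom m2\frac{4Q^2}{m^2}\le 6Q^2 .$$
In particular $t\le s^2$. The lemma also shows that, for $i\ge j$, the $Q^2$ pairs of $A_i\times B_j$ have distinct sums.

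Take a member $A'\times B'$ of a covering. Put $x_i=|A'\cap A_i|$ and $y_i=|B'\cap B_i|$, and suppose $\sum_i x_iy_i>0$. Classify the indices with $y_i>0$ by the value of $\lfloor\log y_i\rfloor$. Some class $I$ carries at least a fraction $1/(1+\log Q)$ of $\sum_i x_iy_i$. Let $j=\min I$. The sets $(A'\cap A_i)+(B'\cap B_j)$, $i\in I$, lie in different windows and have sizes $x_iy_j\ge x_iy_i/2$. Therefore
$$|A'+B'|\ \ge\ \frac{\sum_i x_iy_i}{2(1+\log Q)}.$$

The covering contains all $mQ^2$ pairs of $\bigcup_i A_i\times B_i$. Its cost is thus at least $2^\ell s/(12(1+\log Q))$. Finally, $\log s\le 2\ell(2\ell+1)+3\le(2\ell+1)^2$, so $\ell\ge(\sqrt{\log s}-1)/2$. □

## 4 Algorithms

We first treat sums of integer labels, then $\mathrm{TS}_{\mathbf R}$, and finally the Knapsack problem.

### 4.1 Sums of Labels

A *labelling* is a function $h$ from the disjoint union of $A$ and $B$ to $\{0,\dots,p-1\}$, where $p\le N^{O(1)}$. It need not respect the order of the reals. Let
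$$H=\{h(\alpha)+h(\beta)\mid(\alpha,\beta)\text{ is admissible}\}.$$

**Lemma 2** *Given $h$ and a positive integer $q\le N^{O(1)}$, one can find in time $\tilde O(|A|+|B|+q)$, for every residue class modulo $q$ that meets $H$, an admissible pair whose label sum lies in that class.*

**Proof.** Write $A=\{\alpha_1<\dots<\alpha_I\}$ and $B=\{\beta_0,\dots,\beta_{K-1}\}$. By binary search compute $r_j=|\{i\mid\alpha_i+\beta_j\le t\}|$. Consider the integers
$$e(i,j)=(r_j-i)K+j.$$
The value $e(i,j)$ determines $j$, as its residue modulo $K$, and then $i$. It is nonnegative exactly when $i\le r_j$, that is, when $(\alpha_i,\beta_j)$ is admissible.

Using (F1), compute
$$\Big(\sum_i2^{-iK}X^{h(\alpha_i)\bmod q}\Big)\Big(\sum_j2^{r_jK+j}X^{h(\beta_j)\bmod q}\Big)\bmod(X^q-1).$$
The coefficient $w$ of $X^\rho$ is the sum of $2^{e(i,j)}$ over all pairs with label sum congruent to $\rho$. These powers of two are distinct. So if $w\ne0$ and $e^*$ is the largest exponent present, then $2^{e^*}\le w<2^{e^*+1}$. Hence the class of $\rho$ meets $H$ if and only if $w\ge1$. In that case binary search finds $e^*\le IK$, and $e^*$ identifies an admissible pair. □

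We now hash by random primes, as is usual in sparse convolution.

**Lemma 3** *Given $h$, one can compute in expected time $\tilde O(|A|+|B|+|H|)$ a set of at most $|H|$ admissible pairs whose label sums, with high probability, are all the elements of $H$.*

**Proof.** For $\sigma=1,2,4,\dots$ do the following. Apply Lemma 2 to $O(\log N)$ moduli, chosen independently among the first $16\sigma\lceil\log 2p\rceil$ primes. Keep one pair for each label sum found. Stop if at most $\sigma$ label sums have been found.

The procedure stops at the latest when $\sigma\ge|H|$, which gives the time bound. The difference of two distinct elements of $H$ has at most $\log 2p$ prime divisors. So, within a fixed set of at most $4\sigma$ elements of $H$, each element is alone in its residue class with probability at least $3/4$.

If $|H|\le4\sigma$, it follows that all of $H$ is found with high probability. If $|H|>4\sigma$, fix $4\sigma$ elements of $H$. By Markov's inequality they occupy at least $2\sigma$ classes with probability at least $1/2$. Hence, with high probability, the procedure does not stop at this $\sigma$. □

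### 4.2 Truncated Sumsets of Reals

Call an instance *balanced* with parameter $J$ if $1\le|A|\le J$, $|B|\le J$, and every $\alpha\in A$ belongs to more than $J/2$ admissible pairs.

It suffices to treat balanced instances. Indeed, number both sets increasingly, starting from 1. For each power of two $J<2|B|$, let $B_J=\{\beta_j\mid j\le J\}$. Let $A_J$ consist of the $\alpha_i$ with $i\le J$ that have more than $J/2$ admissible partners in $B_J$. An admissible pair $(\alpha_i,\beta_j)$ with $i\le j$ lies in $A_J\times B_J$ when $J/2<j\le J$. The pairs with $i>j$ are handled by exchanging $A$ and $B$. Thus $C$ is the union of the outputs of $O(\log N)$ balanced instances.

Fix a balanced instance, so that $J<2s$. Let $G$ be the bipartite graph on the disjoint union of $B$ and $C$ that has, for each admissible pair $(\alpha,\beta)$, an edge from $\beta$ to $\alpha+\beta$. We identify this edge with the pair and call $\alpha$ its *value*. The edges of value $\alpha$ form a matching, called the *row* of $\alpha$. In a walk, an edge counts with sign $+$ when traversed from $B$ to $C$, and with sign $-$ otherwise. The signed sum of the values along a walk is its last vertex minus its first. The algorithm stores only those edges, and those vertices of $C$, that it has met.

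We shall twice use the following observation.

**(P)** *Let a forest in $G$ have its nontrivial trees rooted in $B$, and let its edges carry arbitrary numbers. The signed sums along the paths from the roots to all vertices of $B$, and to $k$ given vertices of $C$, are computed by a program of length $O(J+k)$.*

Indeed, these vertices, together with the parents of the vertices of $B$, form a set of at most $2J+k$ vertices that is closed under taking parents.

For a set $E$ of edges, let $K_E(v)$ be the connected component of the vertex $v$ in the spanning subgraph with edge set $E$. Define
$$\Phi(E)=\sum_v\log|K_E(v)|.$$
Since $G$ has at most $3s$ vertices, $0\le\Phi(E)\le\Phi_0$, where $\Phi_0=3s\log(3s)$. An edge is *crossing* for $E$ if its ends lie in different components.

**Lemma 4** *If a row has $k$ crossing edges for $E$, then adding the row to $E$ increases $\Phi$ by at least $k$.*

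**Proof.** For each crossing edge choose an end whose component is not the larger of the two. The component of this end at least doubles. The chosen ends are distinct because a row is a matching, and no term of $\Phi$ decreases. □

Our first use of $\Phi$ is to express all of $A$ through few of its elements.

**Lemma 5** *In expected time $\tilde O(s)$ one can find a vector $z$ of $f$ elements of $A$, where $1\le f\le\min\{J,4\Phi_0/J\}$, and a program of length $O(J)$ for a map $\zeta\mapsto(\lambda(\alpha)^T\zeta)_{\alpha\in A}$, such that*
$$\lambda(\alpha)\in\mathbf Z^f,\qquad\|\lambda(\alpha)\|_1\le2J,\qquad\lambda(\alpha)^Tz=\alpha\qquad(\alpha\in A).$$

**Proof.** Start with $E_0=\emptyset$, and maintain its components. For each $\alpha\in A$ in turn, draw $\lceil\log J\rceil$ independent random edges of its row. If one of them is not crossing, record it. Otherwise inspect the whole row. If at least half of its edges are crossing, append $\alpha$ to $z$ and add the row to $E_0$. If not, record a noncrossing edge.

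By Lemma 4 each added row increases $\Phi$ by at least $J/4$. Thus $f\le4\Phi_0/J$, and the added rows take time $\tilde O(fJ)=\tilde O(s)$. A row in which fewer than half of the edges are crossing is inspected with probability at most $1/J$. The remaining work therefore takes expected time $\tilde O(J)$.

For an entry of $z$, let $\lambda$ be the corresponding unit vector. Fix a spanning forest of the final $E_0$. For any other $\alpha$, the ends $\beta$ and $\alpha+\beta$ of the recorded edge are joined in this forest by a path with at most $2J$ edges. The values of these edges are entries of $z$, and their signed sum is $\alpha$. Let $\lambda(\alpha)$ be the same signed sum of unit vectors. The sum along a path is the difference of two sums from the root, so (P) supplies the program. □

From now on $z$ and $\lambda$ are fixed. For a walk $W$, let $\lambda(W)$ be the signed sum of the vectors $\lambda(\alpha)$ over its edges. Let $R(E)\subseteq\mathbf Q^f$ be the span of the vectors $\lambda(W)$ for closed walks $W$ in $E$. Every vector of $R(E)$ is orthogonal to $z$.

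We say that $E$ *explains* an edge $(\alpha,\beta)$ if $E$ contains a walk $W$ from $\beta$ to $\alpha+\beta$ with $\lambda(\alpha)-\lambda(W)\in R(E)$. A set explains its own edges, and a larger set explains at least as much. We also have transitivity:

**(T)** *If $E$ explains every edge of $E'$, then $E$ explains every edge explained by $E'$.*

To see this, replace each edge of a walk in $E'$ by its explaining walk in $E$. This preserves the ends of the walk, and it preserves $\lambda$ modulo $R(E)$. Applied to closed walks, it gives $R(E')\subseteq R(E)$. Applied to an explaining walk, it then gives (T).

The next lemma is the key to the running time. Put the rows in uniformly random order, and let $G_k$ be the set of edges in the first $k$ rows.

**Lemma 6** *Let $0\le k<|A|$ and $k'=\min\{2k+1,|A|\}$. The number $Y_k$ of edges of $G_{k'}$ not explained by $G_k$ has expectation at most $5\Phi_0$.*

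**Proof.** Put $\Psi(E)=\Phi(E)+J\dim R(E)$. By Lemma 5, $0\le\Psi(E)\le\Phi_0+Jf\le5\Phi_0$.

Adding a row to $E$ increases $\Psi$ by at least the number of its unexplained edges. If all these edges are crossing, this follows from Lemma 4. Otherwise one of them completes a closed walk whose vector lies outside $R(E)$. Then $\dim R(E)$ increases, and the row has at most $J$ edges.

Let $u_j$ be the expected number of edges of row $j+1$ not explained by $G_j$. We have shown that $u_0+\dots+u_k\le5\Phi_0$. By symmetry, every row after the $j$th has the same expected number $u_j$ of edges not explained by $G_j$. Since $G_j\subseteq G_{j+1}$, this gives $u_{j+1}\le u_j$. Hence $\mathbf E\,Y_k\le(k+1)u_k\le5\Phi_0$. □

To turn explanations into labels, we need a random solution of a linear system with $f$ unknowns. The following lemma combines Wiedemann's method [16], diagonal preconditioning (cf. [8]) and Clarkson's sampling [9]. A version for matrices with sparse rows is proved in [12].

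**Lemma 7** *Let $M$ be an $m\times f$ matrix over $\mathbf F_p$, where $m\le N^2$, $N^c\le p\le2N^c$, and $c$ is a sufficiently large constant. Suppose that for any $k$ rows of $M$ a program of length $O(J+k)$ can be constructed in time $\tilde O(J+m)$. Then in expected time $\tilde O(m+fJ)$ one can sample a vector whose distribution has negligible total variation distance from the uniform distribution on $\ker M$.*

**Proof.** First consider a submatrix $M'$ with $\tilde O(f)$ rows and rank $r$. Let $T=D_1M'^TD_2M'$, where $D_1$ and $D_2$ are uniformly random diagonal matrices. By the Cauchy-Binet formula, the sum of the principal $r\times r$ minors of $T$ is
$$\sum_{|I|=|K|=r}\det(M'_{K,I})^2\prod_{i\in I}(D_1)_{ii}\prod_{k\in K}(D_2)_{kk}.$$
This is a nonzero polynomial of degree $2r$ in the diagonal entries. By the Schwartz-Zippel lemma it vanishes with probability at most $2f/p$. When it does not vanish, the eigenvalue 0 of $T$ has algebraic multiplicity at most $f-r$. Since $\ker M'\subseteq\ker T$, we then have $\ker T=\ker M'$ and $\mathbf F_p^f=\ker T\oplus\operatorname{im}T$.

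Draw a uniform $w\in\mathbf F_p^f$, and let $w_0$ and $w_1$ be its components in this decomposition. Apply (F2) to $v=Tw$. As $T$ is invertible on its image, the resulting $g$ satisfies $g(0)\ne0$ and $g(T)w_1=0$. Hence $g(T)w/g(0)=w_0$, which is uniform in $\ker M'$. A multiplication by $T$ costs $\tilde O(J)$, and $f\le J$, so the total time is $\tilde O(fJ)$.

For the whole matrix, start with $M'$ empty and repeat the following step $O(\log N)$ times. Sample $\zeta\in\ker M'$ and compute $M\zeta$. Let $U$ be the set of rows of $M$ outside the row space of $M'$. With high probability, the nonzero entries of $M\zeta$ mark exactly $U$. If any rows are marked, add $2f$ independent random marked rows to $M'$.

Suppose that $U$ is nonempty and correctly marked. Let $p_i$ be the probability that the $i$th added row increases the rank. The $p_i$ are nonincreasing and their sum is at most $f$, so $p_{2f}\le1/2$. But $p_{2f}$ is also the expected fraction of $U$ that remains outside the row space after $2f-1$ additions. So each step at least halves $|U|$ in expectation. After the last step $\ker M'=\ker M$ with high probability, and we output a fresh sample from $\ker M'$. □

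Given a labelling $h$, the *fingerprint* of an edge $(\alpha,\beta)$ is $h(\alpha)+h(\beta)\bmod p$.

**Lemma 8** *Given a set $E$ of edges, one can compute in expected time $\tilde O(s+|E|)$ a prime $p\le N^{O(1)}$ and a labelling $h$ such that, with high probability, the following hold for all edges $e,e'$ of $G$.*

*(a) If $E$ explains $e$ and $e'$, and they have the same end in $C$, then their fingerprints are equal.*

*(b) If the fingerprints of $e$ and $e'$ are equal, then $E\cup\{e'\}$ explains $e$.*

**Proof.** Take a spanning forest of $E$ as in (P), with each isolated vertex its own root. Let $\pi(v)$ be the vector $\lambda$ of the path from the root to $v$. Then $\pi(v)^Tz$ is $v$ minus its root, and $\|\pi(v)\|_1\le4J^2$.

Let $M$ be the integer matrix with a row $\lambda(\alpha)+\pi(\beta)-\pi(\alpha+\beta)$ for each $(\alpha,\beta)\in E$. Each row is the vector of a closed walk, and the vector of any closed walk in $E$ is a signed sum of rows. So the row space of $M$ is $R(E)$. For edges $e=(\alpha,\beta)$ and $e'=(\alpha',\beta')$ of $G$, put
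$$\tau(e,e')=\lambda(\alpha)+\pi(\beta)-\lambda(\alpha')-\pi(\beta').$$

Consider $M$ and the at most $J^4$ matrices obtained by appending one vector $\tau(e,e')$ to $M$. In each of them fix a nonzero minor of maximal order. All rows have $\ell_1$-norm at most $12J^2$, so these minors are at most $(12J^2)^J$ in absolute value. Together they have $O(J^5\log 2J)$ prime divisors. Choose a random prime $p\in[N^c,2N^c]$. With high probability it divides none of the minors, and all these matrices keep their ranks modulo $p$. Then $\tau(e,e')\in R(E)$ if and only if $\tau(e,e')$ lies in the row space of $M$ modulo $p$.

Lemma 5 and (P) provide the programs required by Lemma 7. Use that lemma to sample $\zeta\in\ker M$ over $\mathbf F_p$, in time $\tilde O(|E|+fJ)=\tilde O(|E|+s)$. Give each component that meets $B$ an independent uniform element of $\mathbf F_p$, and write $\xi(\beta)$ for the element of the component of $\beta$. Set
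$$h(\alpha)=\lambda(\alpha)^T\zeta,\qquad h(\beta)=\pi(\beta)^T\zeta+\xi(\beta)\pmod p.$$

The fingerprints of $e$ and $e'$ differ by $\tau(e,e')^T\zeta+\xi(\beta)-\xi(\beta')$. For uniform $\zeta\in\ker M$ and uniform $\xi$, this linear form either vanishes identically or vanishes with probability $1/p$. By a union bound, with high probability the following holds for all $e,e'$:
$$\text{the fingerprints are equal}\iff\beta,\beta'\text{ are connected in }E\text{ and }\tau(e,e')\in R(E).\tag{1}$$

For (a), let $\gamma$ be the common end. Both $\beta$ and $\beta'$ are connected to $\gamma$. Every walk in $E$ from $\beta$ to $\gamma$ has vector $\pi(\gamma)-\pi(\beta)$ modulo $R(E)$, and similarly for $\beta'$. Hence $\lambda(\alpha)+\pi(\beta)$ and $\lambda(\alpha')+\pi(\beta')$ are both congruent to $\pi(\gamma)$, and (1) applies.

For (b), by (1) the vertices $\beta,\beta'$ have the same root and $\tau(e,e')\in R(E)$. Thus
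$$0=\tau(e,e')^Tz=(\alpha+\beta)-(\alpha'+\beta').$$
The forest path from $\beta$ to $\beta'$, followed by $e'$, is therefore a walk from $\beta$ to $\alpha+\beta$. Its vector is $\lambda(\alpha)-\tau(e,e')$, so it explains $e$. □

We can now solve $\mathrm{TS}_{\mathbf R}$.

**Theorem 2** *In the model of Section 2 there is a randomized algorithm which, given $A$, $B$, $t$ and $N\ge|A|+|B|$, lists a subset of $C=(A+B)\cap(-\infty,t]$, with a representation $\alpha+\beta$ of each listed element. The subset equals $C$ with probability at least $1-1/N$. The expected time is $(|A|+|B|+|C|)\log^{O(1)}N$.*

**Proof.** We may assume that the instance is balanced. Apply Lemma 5, and then put the rows in random order. We maintain a number $k$ and a set $E$ of edges that explains every edge of $G_k$. Initially $k=0$ and $E=\emptyset$. While $k<|A|$, perform the following stage.

1. Put $k'=\min\{2k+1,|A|\}$.
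2. Compute a labelling $h$ from $E$ by Lemma 8.
3. Apply Lemma 3 to $h$, with $A$ restricted to the values of the first $k'$ rows.
4. Add the returned edges to $E$, and set $k=k'$.

At the end, output the sums $\alpha+\beta$ for $(\alpha,\beta)\in E$. They always belong to $C$.

There are $O(\log N)$ stages, so with high probability no call to Lemma 3 or Lemma 8 fails. Suppose that this is so. Each edge of $G_{k'}$ has the same fingerprint as one of the returned edges. By Lemma 8(b), the invariant is preserved. At the end $E$ explains all of $G$. In particular every vertex of $C$ is incident with an edge of $E$, and the output is $C$.

For the running time, consider one stage. By the invariant and (T), every edge explained by $G_k$ is explained by $E$. By Lemma 8(a), such edges have at most $s$ different fingerprints. Only $Y_k$ other edges belong to $G_{k'}$, and each fingerprint corresponds to at most two integer label sums. So in step 3,
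$$|H|\le2(s+Y_k).$$
This also bounds the number of edges added to $E$. By Lemma 6, the expected total time spent before any failure is $\tilde O(s)$.

Finally, if the computation ever exceeds $N^2$ steps, abandon it and examine all pairs in time $\tilde O(N^2)$. This increases the time of a run by a factor $\tilde O(1)$ at most. It also ensures that the failures, whose probability we may take to be at most $N^{-2}$, contribute $\tilde O(1)$ to the expectation. □

The second part of the next corollary concerns the top-$k$ convolution problem, for which [5] gives time $\tilde O(k^{4/3})$ on a word RAM.

**Corollary 1** *In the model of Section 2, the following can be found with high probability in expected time $\tilde O(|A|+|B|+k)$:*

*(a) the $k$ smallest distinct elements of $A+B$, for finite $A,B\subset\mathbf R$;*

*(b) the $k$ lowest nonzero terms of a product $uv$ of polynomials with nonnegative integer coefficients, given by their nonzero terms, where $A$ and $B$ are the sets of exponents and all degrees and coefficients are at most $N$.*

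**Proof.** (a) To test whether a threshold $t$ gives $|C|\le k$, run the algorithm of Theorem 2 with parameter $N^c$, independently $O(\log N)$ times. Abort each run at twice the expected time bound for output size $k$. Accept if some run ends with at most $k$ values. With high probability the answer is correct and, on acceptance, that run has listed $C$. Binary search on ranks, using (F3), finds the largest $t\in A+B$ with $|C|\le k$.

(b) Part (a) gives the set $C$ of the required exponents. Write $uv=\sum_\gamma w_\gamma X^\gamma$ and put $L=1+u(1)v(1)$. Compute $u(X/L)\,v(X/L)\bmod(X^q-1)$ for $O(\log N)$ random primes $q=\tilde O(k)$. As in Lemma 3, with high probability every $\gamma\in C$ is the only element of $C$ in its residue class for one of these primes. The coefficient of that class, multiplied by $L^\gamma$, is $w_\gamma$ plus a sum of terms $w_{\gamma'}L^{\gamma-\gamma'}$ with $\gamma'>\gamma$. This sum lies in $[0,1)$. So the integer $w_\gamma<L\le N^{O(1)}$ is found by binary search. □

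### 4.3 The Knapsack Problem

Now let $s=|S(a)|$. We may assume $0<a_i\le1$ for all $i$. The reduction to $\mathrm{TS}_{\mathbf R}$ uses Bringmann's two-level random partition [3], with a counting argument of the kind used in [5] and [10]. We include it for completeness.

For a set $I$ of indices and $\theta>0$, let $S(I,\theta)$ be the set of subset sums of $(a_i)_{i\in I}$ that do not exceed $\min\{1,\theta\}$.

**Lemma 9** *If $I_1,\dots,I_r$ are disjoint, then $\sum_j|S(I_j,\theta)|\le r+(2r\theta+1)s$.*

**Proof.** This is clear for $\theta\ge1$. Otherwise split the sets into at most $2r\theta+1$ batches, each with at most $\lfloor1/\theta\rfloor$ members. The sumset of the sets $S(I_j,\theta)$ in one batch is contained in $S(a)$. Since $|P+P'|\ge|P|+|P'|-1$ for nonempty finite sets of reals, the numbers $|S(I_j,\theta)|-1$ in one batch add up to less than $s$. □

**Theorem 3** *In the model of Section 2 there is a randomized algorithm which, given $a\in\mathbf R_+^n$ and $0<\eta\le1/2$, lists a subset of $S(a)$ that equals $S(a)$ with probability at least $1-\eta$. Its expected time is*
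$$(n+s)\log^{O(1)}\frac{n+s}{\eta}.$$
*For any listed value $v$, a solution of $a^Tx=v$ can then be produced in time $n\log^{O(1)}((n+s)/\eta)$.*

**Proof.** We first describe a procedure with a parameter $N\ge n+2$. It lists a subset of $S(a)$, and misses any fixed element with probability at most $N^{-3}$. All truncated sumsets are computed by Theorem 2 with parameter $\max\{N^c,|A|+|B|\}$, and we put $\kappa=\lceil c\log N\rceil$, where $c$ is a large constant.

Let $L=\lceil\log n\rceil$. For $0\le\ell<L$, *layer* $\ell$ consists of the indices with $2^{-\ell-1}<a_i\le2^{-\ell}$. Layer $L$ consists of those with $a_i\le2^{-L}$. Fix a layer $\ell$ and put $m=2^{\ell+1}\le4n$. Its coefficients are at most $2/m$, and a vector $x$ with $a^Tx\le1$ uses at most $m$ of them.

Assign the indices of the layer independently and uniformly to the $m$ leaves of a complete binary tree. For a node with $d$ leaves below it, let $I$ be the set of indices assigned to these leaves, and let $\theta_d=2\kappa d/m$. We compute a subset of $S(I,\theta_d)$ as follows.

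- At a leaf, distribute $I$ at random among $\kappa^2$ classes. For each class form the set consisting of 0 and its coefficients. Add these sets one after another, truncating at $\min\{1,\theta_1\}$. Repeat this $\kappa$ times and take the union.
- At an inner node, add the sets of the two children, truncating at $\min\{1,\theta_d\}$.

Finally add the sets at the roots of the $L+1$ trees, truncating at 1.

The inputs and outputs of all calls at a node are subsets of its set $S(I,\theta_d)$. By Lemma 9, these sets have total size at most $m+(4\kappa+1)s$ on each level of a tree. There are $O(\log^2N)$ levels in all the trees together, and at most $\kappa^3$ calls per node. So the expected time is $(n+s)\log^{O(1)}(N+s)$.

Fix $x$ with $a^Tx\le1$. A given leaf receives $\kappa$ or more indices from the support of $x$ with probability at most $\binom m\kappa m^{-\kappa}\le1/\kappa!$. If it receives fewer, one repetition puts them into different classes with probability at least $1/2$. There are $O(n)$ leaves and $O(n\kappa^3)$ calls. Hence, except with probability $N^{-3}$, every leaf receives fewer than $\kappa$ such indices, some repetition separates them, and all calls succeed. The part of $a^Tx$ that belongs to a node is then at most $\min\{1,\theta_d\}$. By induction it lies in the set computed there, and so $a^Tx$ is listed.

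Since $s$ is unknown, start with $N=N_0=\lceil(n+2)/\eta\rceil$. If the procedure lists at most $N$ values, output them. Otherwise replace $N$ by $N^2$ and repeat. Throughout, $N\le\max\{N_0,s^2\}$, which gives the time bound.

For each $N$ fix $\min\{s,N+1\}$ elements of $S(a)$. They are all listed, except with probability $(N+1)N^{-3}\le1/N$. When they are, the algorithm either continues or outputs all of $S(a)$. The total error probability is at most $2/N_0\le\eta$. A solution of $a^Tx=v$ is obtained by following the stored representations backwards through the calls. □

**Corollary 2** *In the model of Section 2, the bounds of Theorem 3 also hold for listing $\{a^Tx\mid x\in\mathbf Z_+^n\}\cap[0,1]$, where $s$ now denotes the size of this set.*

**Proof.** Replace each positive $a_i$ by those of the numbers $a_i,2a_i,4a_i,\dots$ that do not exceed 1. By binary expansion of the $x_i$, the resulting Boolean instance has the required set of sums. Since $s>1/a_i$, it has at most $n(1+\log s)$ coefficients. □

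## 5 Concluding Remarks

For Monte Carlo algorithms with unit-cost arithmetic, the complexity of listing the attainable sums of a real knapsack is $n+s$, up to logarithmic factors. In particular, the bound $O(n/\delta(a))$ of [2] becomes $\tilde O(n+1/\delta(a))$. This last consequence could also be obtained by combining [3] with the full sumset algorithm of [10]. The content of Theorem 3 is that $1/\delta(a)$ can be replaced by the actual number of states.

The algorithm of Theorem 2 never multiplies input numbers. It only compares them, and compares sums of two of them with each other and with $t$. Long numbers occur in it only through Lemma 2, which handles dyadic rationals with $O(|A||B|)$ bits. This is why the bound does not carry over to the word RAM. Can the task of Lemma 2 be performed in almost linear time with short numbers?

Theorem 1 excludes coverings of cost $s\log^{O(1)}s$, but not coverings of cost $s^{1+o(1)}$, and we do not know whether these always exist. We also leave open whether Theorems 2 and 3 have deterministic or Las Vegas versions. The slower algorithm of [10] for $\mathrm{TS}_{\mathbf R}$ is Las Vegas.

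## References

[1] Blum, L., M. Shub, and S. Smale (1989), On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines, *Bull. Amer. Math. Soc. (NS)* **21**, 1-46.

[2] Brimkov, V.E., and S.S. Dantchev (1998), Lower bounds, "pseudopolynomial" and approximation algorithms for the knapsack problem with real coefficients, *Electronic Colloquium on Computational Complexity*, Report No. 15.

[3] Bringmann, K. (2017), A near-linear pseudopolynomial time algorithm for Subset Sum, in "Proc. 28th ACM-SIAM SODA."

[4] Bringmann, K., N. Fischer, and V. Nakos (2025), Beating Bellman's algorithm for Subset Sum, in "Proc. 36th ACM-SIAM SODA."

[5] Bringmann, K., and V. Nakos (2020), Top-$k$-convolution and the quest for near-linear output-sensitive Subset Sum, in "Proc. 52nd ACM STOC"; arXiv:2107.13206.

[6] Cantor, D.G., and E. Kaltofen (1991), On fast multiplication of polynomials over arbitrary algebras, *Acta Inform.* **28**, 693-701.

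[7] Chan, T.M. (2026), Derandomizing pseudopolynomial algorithms for Subset Sum, arXiv:2601.01390.

[8] Chen, L., W. Eberly, E. Kaltofen, B.D. Saunders, W.J. Turner, and G. Villard (2002), Efficient matrix preconditioners for black box linear algebra, *Linear Algebra Appl.* **343-344**, 119-146.

[9] Clarkson, K.L. (1995), Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* **42**, 488-499.

[10] Fischer, N. (2025), Sumsets, 3SUM, Subset Sum: now for real!, in "Proc. 36th ACM-SIAM SODA"; arXiv:2410.21953.

[11] Fischer, N., A. Polak, and J. Schmidt (2026), 3SUM is really hard: a real-to-integer reduction, arXiv:2610.10153.

[12] Fischer, N., and J. Schmidt (2026), Preprocessed 3SUM: from reals to integers, arXiv:2610.21961.

[13] Frederickson, G.N., and D.B. Johnson (1982), The complexity of selection and ranking in $X+Y$ and matrices with sorted columns, *J. Comput. System Sci.* **24**, 197-208.

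[14] Vaughn, T. (2026), Simpler algorithms for Knapsack, Subset Sum, and min-plus convolution, arXiv:2609.37449.

[15] Yuval, G. (1976), An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications, *Inform. Process. Lett.* **4**, 155-156.

[16] Wiedemann, D.H. (1986), Solving sparse linear equations over finite fields, *IEEE Trans. Inform. Theory* **32**, 54-62.

[17] Support-sensitive $X+Y$ sorting using only comparisons of pair sums (2026), arXiv:2612.28799.
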